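\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{Imitation Learning from Stochastic Experts\\ under Unknown Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online imitation learning when the expert is stochastic and its answers are contaminated by unknown, history-dependent noise. Existing horizon-free guarantees require either a deterministic expert or a known noise distribution. We remove both requirements. For optimal experts with action distributions in any given family, we find the exact condition under which their return can be matched over arbitrarily long horizons. The condition can hold even when the expert is not identifiable. For example, suppose that the expert's most likely action always has probability at least $p$, and that each answer is arbitrary with probability $\eta$. If $(1-\eta)p>\eta$, then $n$ episodes and a class of $N$ policies give regret at most $4\log N/\bigl(n(\sqrt{(1-\eta)p}-\sqrt\eta)^2\bigr)$, whatever the horizon and the number of actions. This rate is minimax optimal, and if $(1-\eta)p\le\eta$ the worst-case regret does not vanish. For the stronger goal of matching the trajectories of an arbitrary expert, we determine the minimax squared Hellinger error up to absolute constants, for every family and every horizon.
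\end{abstract}

\section{Introduction}

Imitation learning trains a policy from the actions of an expert, as in the fine-tuning and distillation of language models. With a clean expert, the number of demonstrations needed is logarithmic in the size of the policy class and independent of the horizon \citep{foster2024bc}. Real experts make mistakes. \citet{sriraman2026} showed that noise makes offline learning exponentially expensive in the horizon, and that querying the expert on the learner's own states avoids this cost. Horizon-free guarantees are now available when the expert is deterministic \citep{sriraman2026} and when the noise distribution is known \citep{price2026}. These results leave open the case of a stochastic expert with unknown noise, such as a teacher who has several correct ways to continue a proof and whose errors follow no known law. When can such an expert be imitated over a long horizon, and how many episodes does it take?

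We let each answer come from a mixture of the expert and a noise distribution. The noise may depend on the learner's whole trajectory and on all earlier answers. The obstacle is identifiability. Nearby action distributions can produce identical answers, and their small differences accumulate along a trajectory. In general, no amount of data recovers the expert's trajectory distribution.

We show that the return of an optimal expert can nevertheless be matched, and we characterize when. The answer depends on a one-step margin $\Gamma$ of the family of possible action distributions. If $\Gamma=0$, the minimax regret stays bounded away from zero. If $\Gamma>0$, it is at most $\log N/(n\Gamma)$ at every horizon. For experts that always have a sufficiently likely action, the boundary is explicit and our upper and lower bounds agree up to absolute constants.

The learner forecasts each answer, and candidate policies bet against the forecast with clipped likelihood ratios. Answers arrive only after the episode, so the bets cannot be settled as the learner acts. We give each candidate one budget per episode, which it spends only where the forecast is far from every distribution it allows. This makes the forecasts accurate at all steps simultaneously, except in $O(\log N)$ episodes.

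Finally, we treat experts that need not be optimal and ask for their trajectory distribution. Here the minimax error is determined by a comparison between pairs of action distributions. Together, the results identify a range of noise levels in which the return can be learned and the trajectories cannot.

\subsection{Related Work}

\paragraph{Imitation from imperfect experts.}
The online protocol is that of \citet{ross2011}. Closest to our work, \citet{sriraman2026} treat unknown noise of rate $\eta$ that places mass at most $\rho$ on each action. For a deterministic expert, they obtain regret $\varepsilon$ from $O\bigl(\log N/(\varepsilon(1-\eta-\eta\rho)^2)\bigr)$ episodes. The case $p=1$ of Theorem~\ref{thm:peak} recovers this rate. For stochastic experts and a known noise distribution, the optimal Hellinger rate was determined in \citet{price2026}. \citet{joshi2025} study how to earn the reward of a correct demonstrator without cloning its distribution. We share that goal, but our demonstrator is wrong at a constant rate and the benchmark is its clean version.

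\paragraph{Robust testing and clipping.}
Clipped likelihood ratios go back to \citet{huber1965}, and square-root likelihood tests between convex sets to Le Cam and Birg\'e \citep[see][]{birge2013}. \citet[Lemma~B.2]{li2026} project a reference distribution onto a Huber neighborhood at each history. They show that the resulting clipped ratio satisfies a moment inequality under every history-dependent contamination. We use a square-root version of this inequality, with a reference distribution that is chosen jointly for all candidates.

\paragraph{Online learning with sets of distributions.}
\citet{wu2023} obtain optimal mistake bounds for classification when distinct labels have Hellinger-separated convex noise sets. In our problem the sets of different experts may overlap. \citet{appel2025} estimate set-valued models through a betting market, an idea that we adopt, and \citet{chen2025} bound the complexity of robust interactive learning by decision--estimation coefficients. Those methods update after every round, and treating an episode as one round does not say how to act within it. Our budget rule supplies that step.

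\section{Preliminaries}

\subsection{Expert and contamination model}

Consider a Markov decision process with horizon $H$, a countable state space, and an action set $\cA$ of size $k\ge2$. A state records its step index. The total reward of every trajectory lies in $[0,1]$. We write $P^\pi$ for the trajectory distribution of a policy $\pi$ and $J(\pi)$ for its expected return.

Let $\cU\subseteq\Delta(\cA)$ be a family of possible action distributions. To exclude a trivial case, we suppose that no action belongs to the support of every member of $\cU$.

\begin{assumption}\label{ass:class}
The expert $\pi^\star$ belongs to a known class $\Pi$ of at most $N$ policies, where $N\ge2$. Every $\pi\in\Pi$ satisfies $\pi(s)\in\cU$ at every state $s$.
\end{assumption}

Fix a noise rate $\eta\in(0,1)$ and a cap $\rho\in[1/k,1]$. The contamination neighborhood of $u\in\cU$ is
\[
\cQ(u):=\Bigl\{(1-\eta)u+\eta\nu:\ \nu\in\Delta(\cA),\ \max_a\nu(a)\le\rho\Bigr\}.
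\]
It consists of the distributions $q$ with $(1-\eta)u\le q\le(1-\eta)u+\eta\rho$ in every coordinate. The choice $\rho=1$ gives unrestricted Huber contamination.

In each episode, the learner runs a policy and obtains a trajectory $(s_1,a_1,\ldots,s_H,a_H)$. It then receives labels $y_1,\ldots,y_H$. Given the earlier episodes, the current trajectory, and $y_1,\ldots,y_{h-1}$, the law of $y_h$ is an arbitrary member of $\cQ(\pi^\star(s_h))$. Rewards are never observed. After $n$ episodes, the learner outputs a policy $\widehat\pi$. Its policies may be randomized and history-dependent.

\subsection{Learning criteria}

Call a policy \emph{supported} if it only takes actions to which the expert assigns positive probability. Our results on the return use the following condition.

\begin{assumption}\label{ass:support}
Every supported policy $\pi$ satisfies $J(\pi)\ge J(\pi^\star)$.
\end{assumption}

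Assumption~\ref{ass:support} holds for every deterministic expert. It also holds for every optimal expert, because such an expert randomizes only among optimal actions at the states it can reach.

Write $D(q,r):=1-\sum_y\sqrt{q(y)r(y)}$ for the squared Hellinger distance. For sets, $D$ denotes the infimum over their members. We use the standard facts that $D$ is jointly convex, obeys data processing, and satisfies
\begin{equation}\label{eq:triangle}
D(q,q')\le2D(q,r)+2D(r,q'),\qquad \TV(q,q')\le\sqrt{2D(q,q')}.
\end{equation}
The minimax regret and the minimax trajectory error are
\[
R_n(\cU):=\sup\,\inf_{\widehat\pi}\,\sup\,\E\bigl[J(\pi^\star)-J(\widehat\pi)\bigr],
\qquad
T_n(\cU):=\sup\,\inf_{\widehat\pi}\,\sup\,\E\,D(P^{\widehat\pi},P^{\pi^\star}).
\]
The outer suprema range over dynamics and classes satisfying Assumption~\ref{ass:class}, with $H$ and $N$ fixed. The inner suprema range over experts and contamination strategies and, for $R_n$, over rewards satisfying Assumption~\ref{ass:support}. Thus our lower bounds hold with known dynamics. Our learners do not use the dynamics. Logarithms are natural, and a positive number divided by zero is $+\infty$.

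\section{Possibility and impossibility of matching the return}\label{sec:boundary}

Suppose that the learner knew the label distribution $r$ at a state. It could act safely if some action were supported by every expert capable of producing $r$. The following margin is a quantitative form of this requirement:
\begin{equation}\label{eq:margin}
\Gamma:=\inf_{r\in\Delta(\cA)}\ \max_{a\in\cA}\ \inf_{u\in\cU:\,u(a)=0}D\bigl(r,\cQ(u)\bigr)\in[0,1].
\end{equation}
A positive margin does not require distinct experts to have disjoint neighborhoods.

\begin{theorem}\label{thm:boundary}
Under Assumptions~\ref{ass:class} and~\ref{ass:support}, the following hold for every family $\cU$ and every $n\ge1$.
\begin{enumerate}
\item If $H\ge2k$ and $N\ge2^{16}k^3$, then
\[
R_n(\cU)\ge\frac18\min\Bigl\{1,\frac{\log N}{64k(2+\log k)\,n\Gamma}\Bigr\}.
\]
In particular, $\Gamma=0$ implies $R_n(\cU)\ge1/8$ for all $n$.
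\item If $\Gamma>0$, then $R_n(\cU)\le\log N/(n\Gamma)$ for all $H$ and $N$. Moreover, for each $\gamma\in(0,\Gamma)$ there is a learner that, with probability at least $1-\delta$, leaves the expert's support in at most $\log(N/\delta)/\gamma$ episodes, however long it runs.
\end{enumerate}
\end{theorem}

Horizon-free learning is therefore possible exactly when $\Gamma>0$. For example, take $\cU=\Delta(\cA)$, which places no restriction on the expert's randomization. Then $\Gamma>0$ if and only if $\eta\rho<1/k$. Indeed, every $r$ has an action of mass at least $1/k$, while an unsupported action has label probability at most $\eta\rho$. Conversely, if $\eta\rho\ge1/k$, uniform labels are compatible with the omission of any one action.

The learner forms a forecast $r$ at each state and plays a maximizing action in \eqref{eq:margin}. A candidate with action distribution $u$ bets using the point of $\cQ(u)$ closest to $r$. When $\rho=1$ and $r$ has full support, the payoff per unit stake is
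\[
f(y)=\max\Bigl\{\frac{(1-\eta)u(y)}{r(y)},\,c\Bigr\}^{1/2},
\]
where $c$ makes $rf^2$ a probability distribution. The forecast is chosen so that the total payoff cannot exceed the total stake, whichever label arrives.

A candidate stakes nothing when the forecast is at distance less than $\gamma$ from its neighborhood. It stakes all that remains of its budget when the distance exceeds $\gamma$. Hence, if the learner makes even one unsupported move, the true expert has spent its entire budget on favorable bets. Its weight starts at $1/N$ and cannot exceed one, which limits the number of such episodes. Appendix~\ref{app:forecast} constructs the forecaster, and Appendix~\ref{app:boundary} proves the theorem.

\section{Sharp rates for experts with a likely action}\label{sec:peak}

For a large action set, the condition $\eta\rho<1/k$ is restrictive. We can remove the dependence on $k$ if the expert always has one reasonably likely action. For $p\in(0,1]$, define
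\[
\cU_p:=\Bigl\{u:\max_au(a)\ge p\Bigr\},\qquad
\alpha:=(1-\eta)p,\qquad\beta:=\eta\rho,\qquad
\Lambda:=\bigl(\sqrt\alpha-\sqrt\beta\bigr)_+^2.
\]
The expert may distribute its remaining mass arbitrarily.

\begin{theorem}\label{thm:peak}
Under Assumptions~\ref{ass:class} and~\ref{ass:support}, the following hold for every $n\ge1$.
\begin{enumerate}
\item If $k\ge2+1/\beta$, $H\ge2k$, and $N\ge2^{16}k^3$, then
\[
R_n(\cU_p)\ge\frac1{16}\min\Bigl\{1,\frac{\log N}{64\,n\Lambda}\Bigr\}.
\]
\item If $\Lambda>0$, then for all $k$, $H$, and $N$,
\[
R_n(\cU_p)\le\frac{4\log N}{n\Lambda}.
\]
A learner that knows none of $\eta$, $\rho$, and $p$ achieves expected regret at most $80\log(16N/\Lambda)/(n\Lambda)$.
\end{enumerate}
\end{theorem}

Consequently, the critical noise rate is $\eta=p/(p+\rho)$. Below it, the optimal number of episodes for a small regret $\varepsilon$ is of order $\log N/(\varepsilon\Lambda)$ in the range of part~(1). Both learners in part~(2) play the most likely action under their forecast. Appendix~\ref{app:peak} gives the proof.

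For $p=1$ and $\Lambda>0$, we have $\Lambda\ge(1-\eta-\eta\rho)^2/(4(1-\eta))$. This gives the sample bound of \citet{sriraman2026} for deterministic experts, with an additional factor $1-\eta$. For $p=1/2$, the learner tolerates arbitrary contamination at every rate below $1/3$.

\section{Matching the trajectory distribution}\label{sec:trajectory}

We now drop Assumption~\ref{ass:support}. By \eqref{eq:triangle}, a small Hellinger error guarantees small regret for every reward. To achieve it, the learner must distinguish action distributions even when their supports agree. Define
\[
G(u,v):=D\bigl(\cQ(u),\cQ(v)\bigr),\qquad
\Psi:=\sup_{\substack{u,v\in\cU\\u\ne v}}D(u,v)\min\Bigl\{H,\frac{\log N}{n\,G(u,v)}\Bigr\}.
\]
Here $D(u,v)$ is the cost of confusing $u$ and $v$ at one step. The minimum is the number of steps per episode at which this confusion can remain undetected.

\begin{theorem}\label{thm:trajectory}
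Under Assumption~\ref{ass:class}, there is an absolute constant $C$ such that, for all $\cU$, $\eta$, $\rho$, $H$, $N$, and $n$,
\[
\frac1{256}\min\{1,\Psi\}\le T_n(\cU)\le C\min\{1,\Psi\}.
\]
\end{theorem}

The proof appears in Appendix~\ref{app:trajectory}. Trajectories can thus be learned uniformly in $H$ exactly when $\sup_{u\ne v}D(u,v)/G(u,v)$ is finite. In that case, this ratio multiplies the clean rate $\log N/n$.

For $\rho=1$, the neighborhoods of $u$ and $v$ intersect whenever $\TV(u,v)\le\eta/(1-\eta)$. Every family $\cU_p$ with $p<1$ contains distinct such pairs. Hence, for $0<\eta<p/(1+p)$ and a sufficiently long horizon, the trajectory error is at least $1/256$ for all $n$, while the regret against optimal experts is $O(\log N/n)$.

\section{Conclusion}

We characterized online imitation of stochastic experts under unknown, history-dependent contamination. The return of an optimal expert can be matched at every horizon exactly when the margin $\Gamma$ is positive. For experts with a likely action, we found the critical noise rate and the optimal sample complexity. Matching trajectories requires pairwise separation, and we determined its minimax rate for every family.

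The results have two main limitations. For a general family, the bounds of Theorem~\ref{thm:boundary} locate the boundary exactly but differ in rate by a factor of order $k\log k$. The guarantees are also statistical: our learners keep a weight for every policy, and the trajectory learner optimizes over distributions of label sequences. Efficient versions for parametric classes remain to be found.

\appendix
\section*{Appendices}

\section{Forecasting contaminated labels}\label{app:forecast}

We first construct the bets for one step. In the following lemma, $v_i$ is the weight available to candidate $i$, $\lambda_i$ is the fraction it stakes, and $f_i$ is its payoff.

\begin{lemma}[One-step bets]\label{lem:bets}
Let $\cY$ be finite. For finitely many indices $i$, let $\cQ_i\subseteq\Delta(\cY)$ be nonempty, compact, and convex, and let $v_i\ge0$ and $\gamma_i\in\mathbb R$. There exist $r\in\Delta(\cY)$, $\lambda_i\in[0,1]$, and $f_i:\cY\to[0,\infty)$ such that, with $d_i:=D(r,\cQ_i)$:
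\begin{enumerate}
\item If $v_i>0$, then $\lambda_i=1$ when $d_i>\gamma_i$, and $\lambda_i=0$ when $d_i<\gamma_i$.
\item For every $y\in\cY$, $\sum_iv_i\lambda_if_i(y)\le\sum_iv_i\lambda_i(1-d_i)$.
\item If $v_i\lambda_i>0$, then $\E_{y\sim q}[1/f_i(y)]\le1-d_i$ for every $q\in\cQ_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
First suppose that every member of every $\cQ_i$ has full support. The function
\[
(r,\lambda)\longmapsto\sum_iv_i\lambda_i\bigl(D(r,\cQ_i)-\gamma_i\bigr)
\]
is continuous, convex in $r$, and linear in $\lambda$. The minimax theorem gives a saddle point, with $r$ minimizing over $\Delta(\cY)$ and $\lambda$ maximizing over the unit cube. Optimality of $\lambda$ gives part~(1).

Put $c_i=v_i\lambda_i$. If all $c_i$ vanish, take $f_i\equiv1$. Otherwise, choose $q_i\in\cQ_i$ with $D(r,q_i)=d_i$. Since $r$ minimizes $\sum_ic_iD(\cdot,\cQ_i)$, it also minimizes $\sum_ic_iD(\cdot,q_i)$. The equality case of the Cauchy--Schwarz inequality gives
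\[
\sum_ic_i\sqrt{q_i(y)}=Z\sqrt{r(y)}\qquad\text{for every }y
\]
with a constant $Z>0$. Multiplying by $\sqrt{r(y)}$ and summing shows that $Z=\sum_ic_i(1-d_i)$. In particular, $r$ has full support, and $f_i:=\sqrt{q_i/r}$ satisfies part~(2) with equality.

The distribution $q_i$ maximizes $q\mapsto\sum_y\sqrt{r(y)q(y)}$ over the convex set $\cQ_i$. Its first-order condition is
\[
\sum_y\bigl(q(y)-q_i(y)\bigr)\sqrt{r(y)/q_i(y)}\le0\qquad(q\in\cQ_i),
\]
which is part~(3).

For general sets, apply this construction to $(1-\xi)\cQ_i+\xi\,\mathrm{Unif}(\cY)$ and let $\xi\downarrow0$ along a sequence on which $r$ and $\lambda$ converge. The distances $d_i$ converge by uniform continuity of $D$, so part~(1) passes to the limit. If the limit of $v_i\lambda_i$ is positive, part~(2) bounds $f_i$, and we pass to a subsequence on which it converges. For the other indices, drop their nonnegative terms from the left side of part~(2) and set $f_i\equiv1$ in the limit. Part~(2) then follows by continuity and part~(3) by Fatou's lemma.
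\end{proof}

\paragraph{The forecaster.}
Each of finitely many candidates $i$ specifies a nonempty compact convex set $\cQ_i(s)\subseteq\Delta(\cA)$ at each state, a tolerance $\gamma_i\in(0,1)$, and an initial weight $w_i^{\mathrm{init}}>0$. The initial weights sum to at most one. An episode with current weights $w_i$ proceeds as follows.
\begin{enumerate}
\item Set every budget to $b_i=1$.
\item At state $s_h$, apply Lemma~\ref{lem:bets} to the sets $\cQ_i(s_h)$ with $v_i=w_ib_i$. Denote its output by $r_h$, $\lambda_{i,h}$, and $f_{i,h}$. Announce $r_h$, record the stake $z_{i,h}=\lambda_{i,h}b_i$, and subtract it from $b_i$.
\item After the labels arrive, replace $w_i$ by $w_iF_i$, where
\[
F_i:=b_i+\sum_{h=1}^Hz_{i,h}f_{i,h}(y_h)
\]
and $b_i$ is the unspent budget.
\end{enumerate}
The forecast $r_h$ depends only on earlier episodes and on $s_1,\ldots,s_h$.

\begin{proposition}[Accuracy at all steps]\label{prop:forecast}
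Suppose that, given the earlier episodes and the current trajectory, each label $y_h$ has its law in $\cQ_\star(s_h)$ for a fixed candidate $\star$. Let $M$ be the total number of episodes in which
\[
\max_{h\le H}D\bigl(r_h,\cQ_\star(s_h)\bigr)>\gamma_\star.
\]
Then $\E e^{\gamma_\star M}\le1/w_\star^{\mathrm{init}}$. Hence $\E M\le\log(1/w_\star^{\mathrm{init}})/\gamma_\star$, and $M\le\log(1/(\delta w_\star^{\mathrm{init}}))/\gamma_\star$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
At the end of an episode, $b_i+\sum_hz_{i,h}=1$. Lemma~\ref{lem:bets}(2), applied at every step, gives $\sum_iw_iF_i\le\sum_iw_i$. Thus $w_\star\le1$ at all times.

Suppose that $w_\star>0$, and condition on the earlier episodes and the current trajectory. This fixes the stakes and the distances $d_h:=D(r_h,\cQ_\star(s_h))$. Convexity of $x\mapsto1/x$ and Lemma~\ref{lem:bets}(3) give
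\[
\E\frac1{F_\star}
\le b_\star+\sum_{h:\,z_{\star,h}>0}z_{\star,h}\,\E\frac1{f_{\star,h}(y_h)}
\le1-\sum_hz_{\star,h}d_h.
\]
In particular, $w_\star$ remains positive almost surely.

By Lemma~\ref{lem:bets}(1), $z_{\star,h}>0$ implies $d_h\ge\gamma_\star$. If some $d_h$ exceeds $\gamma_\star$, the budget is either already empty or is exhausted at that step. In this case $\sum_hz_{\star,h}=1$, so the displayed bound is at most $1-\gamma_\star\le e^{-\gamma_\star}$. In every other episode it is at most one.

Let $M_t$ be the count after $t$ episodes and $w_{\star,t}$ the weight at that time. We have shown that $e^{\gamma_\star M_t}/w_{\star,t}$ is a supermartingale. Since $w_{\star,t}\le1$, it follows that $\E e^{\gamma_\star M_t}\le1/w_\star^{\mathrm{init}}$. Monotone convergence, Jensen's inequality, and Markov's inequality complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:boundary}}\label{app:boundary}

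\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:return}
Under Assumption~\ref{ass:support}, $J(\pi^\star)-J(\pi)$ is at most the probability that $\pi$ takes an action outside the expert's support.
\end{lemma}

\begin{proof}
Let $\pi'$ follow $\pi$ until $\pi$ first proposes an unsupported action, and follow $\pi^\star$ from that step onward. Then $\pi'$ is supported, so $J(\pi')\ge J(\pi^\star)$. The two trajectories can be coupled to agree unless such an action is proposed, and returns lie in $[0,1]$.
\end{proof}

Both regret lower bounds use the next lemma. A \emph{block} of length $L$ is a sequence $(u_h,q_h)_{h\le L}$ with $u_h\in\cU$ and $q_h\in\cQ(u_h)$. An action sequence \emph{violates} the block if $u_h(a_h)=0$ for some $h$.

\begin{lemma}[Random blocks]\label{lem:blocks}
Let $\mu$ be a finitely supported distribution on blocks of length $L\le H$. Suppose that every fixed action sequence violates a block drawn from $\mu$ with probability at least $\varphi>0$. Suppose also that $\E_\mu\sum_h\KL(q_h\|r)\le I$ for some $r\in\Delta(\cA)$. If $\sqrt N\ge\max\{16,\,8L\log k/\varphi^2\}$, then
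\[
R_n(\cU)\ge\frac\varphi4\min\Bigl\{1,\frac{\log N}{8nI}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\min\{1,\log N/(8nI)\}$. With probability $\varepsilon$, the initial state is a list of $N$ independent blocks drawn from $\mu$. Otherwise it is a null symbol. Each later state appends the action just taken.

During the first $L$ steps of a non-null episode, candidate $i$ plays the distributions $u_h$ of the $i$th block. Elsewhere, all candidates play one fixed $u_0\in\cU$. When $i$ is the expert, labels are drawn independently from the distributions $q_h$ of its block, and from one fixed member of $\cQ(u_0)$ elsewhere. A terminal reward of one is paid if all actions were supported by candidate $i$. Assumption~\ref{ass:support} holds, and the regret equals the probability of an unsupported action.

\emph{The posterior stays diffuse.}
Draw the expert's index $\iota$ uniformly. Let $P_i$ be the law of the training data, including the learner's randomness, when $\iota=i$. Let $P_0$ be the law when all block labels are instead drawn from $r$. The chain rule gives
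\[
\KL(P_i\|P_0)\le n\varepsilon I\le\tfrac18\log N.
\]
Write $w_i$ for the posterior probability of $i$, and set $S=\{i:w_i>N^{-1/2}\}$, so that $|S|\le\sqrt N$. Take $S$ to be empty for data that are impossible under every $P_i$. If the data were drawn from $P_0$ independently of $\iota$, the event $\{\iota\in S\}$ would have probability at most $N^{-1/2}$. Data processing for this event, as in Fano's inequality, yields
\[
\Pr(\iota\in S)\le\frac{\frac18\log N+\log2}{\frac12\log N}\le\frac12.
\]

\emph{A diffuse posterior forces errors.}
Fix the training data and consider a fresh non-null episode. For $\mathbf a\in\cA^L$, define
\[
V(\mathbf a):=\sum_{i\notin S}w_i\,\mathbf 1\{\mathbf a\text{ violates the }i\text{th block}\}.
\]
Given the data and the fresh list, the learner's actions are independent of $\iota$. Its conditional failure probability is therefore at least $\min_{\mathbf a}V(\mathbf a)$.

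Over the fresh list, $V(\mathbf a)$ has mean at least $\varphi\sum_{i\notin S}w_i$. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $\frac14\sum_{i\notin S}w_i^2\le1/(4\sqrt N)$. The maximal inequality for $k^L$ sub-Gaussian variables gives
\[
\E\min_{\mathbf a}V(\mathbf a)
\ge\varphi\sum_{i\notin S}w_i-\sqrt{\frac{L\log k}{2\sqrt N}}
\ge\varphi\sum_{i\notin S}w_i-\frac\varphi4.
\]
Averaging over the training data gives at least $\varphi/2-\varphi/4$. A non-null episode has probability $\varepsilon$, which proves the claim.
\end{proof}

Since $(\log k)^2\le k$, the size condition holds whenever $L\le2k$, $\varphi\ge1/4$, and $N\ge2^{16}k^3$.

\subsection{Proof of Theorem~\ref{thm:boundary}}

\begin{proof}[Proof of part (1)]
Fix $g>\Gamma$. By \eqref{eq:margin}, there is a distribution $r_0$ such that each action $a$ admits $u_a\in\cU$ and $q_a\in\cQ(u_a)$ with $u_a(a)=0$ and $D(r_0,q_a)\le g$. Set $r=k^{-1}\sum_aq_a$. Inequality \eqref{eq:triangle} and convexity give $D(q_a,r)\le4g$.

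We use the standard bound $\KL(q\|r)\le2(2+\log V)D(q,r)$, valid whenever $q\le Vr$ \citep[Lemma~5]{birge1998}. Since $q_a\le kr$, it gives $\KL(q_a\|r)\le8(2+\log k)g$.

Form a block of length $k$ by drawing $a$ uniformly and independently at each step and using $(u_a,q_a)$. Every action sequence violates this block with probability at least $1-(1-1/k)^k\ge1/2$. Apply Lemma~\ref{lem:blocks} with $\varphi=1/2$ and $I=8k(2+\log k)g$, and let $g\downarrow\Gamma$.
\end{proof}

\begin{proof}[Proof of part (2)]
Fix $\gamma\in(0,\Gamma)$. Run the forecaster with one candidate for each $\pi\in\Pi$, using the sets $\cQ(\pi(s))$, tolerance $\gamma$, and initial weight $1/N$. The hypothesis of Proposition~\ref{prop:forecast} holds for $\pi^\star$, because averaging over the earlier labels preserves membership in a convex set.

At each step, play an action attaining the maximum in \eqref{eq:margin} for $r=r_h$. If this action is unsupported, then $D(r_h,\cQ(\pi^\star(s_h)))\ge\Gamma>\gamma$. Every episode with an unsupported action is therefore counted by $M$, which proves the high-probability claim.

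Let $\widehat\pi$ run one of the $n$ deployed policies, chosen uniformly. By Lemma~\ref{lem:return}, its expected regret is at most $\E M/n\le\log N/(n\gamma)$. Letting $\gamma\uparrow\Gamma$ bounds $R_n(\cU)$.
\end{proof}

\section{Proofs for Section~\ref{sec:peak}}\label{app:peak}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:realize}
Let $q\in\Delta(\cA)$, and let $a^+\ne a^-$ satisfy
\[
q(a^+)\ge\alpha,\qquad q(a^-)\le\beta,\qquad\sum_{a\ne a^+}\min\{q(a),\beta\}\ge\eta.
\]
Then $q\in\cQ(u)$ for some $u\in\cU_p$ with $u(a^-)=0$.
\end{lemma}

\begin{proof}
Since $q(a^-)\le\beta\le\eta$, there is a vector $m$ of total mass $\eta$ with $0\le m\le\min\{q,\beta\}$, $m(a^+)=0$, and $m(a^-)=q(a^-)$. Take $u=(q-m)/(1-\eta)$ and $\nu=m/\eta$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $a$ maximize $r$, and let $t\ge0$. If $\sqrt{q(a')}-\sqrt{q(a)}\ge t$ for some $a'\ne a$, then $D(r,q)\ge t^2/4$.
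\end{lemma}

\begin{proof}
Put $e=\sqrt q-\sqrt r$. Since $r(a)\ge r(a')$, we have $e(a')-e(a)\ge t$. Hence $D(r,q)\ge\frac12\bigl(e(a')^2+e(a)^2\bigr)\ge t^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:peak}}

\begin{proof}[Proof of part (1)]
Single out two actions $x$ and $x'$, and call the other $K:=k-2$ actions \emph{minor}. By hypothesis, $1/K\le\beta$. Write $[c,c']$ for the distribution with mass $c$ on $x$, mass $c'$ on $x'$, and the remainder spread equally over the minor actions. In each of two cases, we verify Lemma~\ref{lem:blocks} with $\varphi=1/4$ and $I=8\Lambda$. We use $\alpha\le1-\eta$, $\beta\le\eta$, and $\KL\le\chi^2$.

\emph{Case 1: $2\alpha\le1-\eta+\beta$.}
Set $\beta'=\min\{\alpha,\beta\}$ and
\[
r=[\alpha,\alpha],\qquad q^x=[\beta',2\alpha-\beta'],\qquad q^{x'}=[2\alpha-\beta',\beta'].
\]
These are distributions because $2\alpha\le1$, and they give each minor action mass at most $\beta$. Moreover, $1-2\alpha+\beta'\ge\eta$. This follows from the case assumption if $\beta'=\beta$, and from $\alpha\le1-\eta$ if $\beta'=\alpha$. By Lemma~\ref{lem:realize}, $r$ can be produced by an expert in $\cU_p$ that omits any prescribed minor action. Likewise, $q^x$ can be produced by one that omits $x$, and $q^{x'}$ by one that omits $x'$.

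Form a block of length $2K$ as follows. Choose one step uniformly. At that step, omit $x$ or $x'$ with equal probability and use the corresponding label law. At every other step, use label law $r$ and omit an independent, uniformly chosen minor action.

An action sequence with at most $K$ minor actions plays $x$ or $x'$ at the chosen step with probability at least $1/2$. It then violates the block with conditional probability at least $1/2$. A sequence with more than $K$ minor actions plays at least $K$ of them at other steps, so it violates the block with probability at least $1-(1-1/K)^K\ge1/2$. Thus $\varphi=1/4$ is valid. Only the chosen step contributes to the divergence, and
\[
\chi^2(q^x\|r)=\chi^2(q^{x'}\|r)=\frac{2(\alpha-\beta')^2}{\alpha}\le8\Lambda.
\]

\emph{Case 2: $2\alpha>1-\eta+\beta$.}
Now $\alpha>\beta$ and $0<1-\eta-\beta<2(\alpha-\beta)$. Use a block of length one whose expert is the point mass at $x$ or at $x'$, with equal probability. The respective label laws $[1-\eta,\beta]$ and $[\beta,1-\eta]$ are admissible because $(\eta-\beta)/K\le\beta$. Every action violates this block with probability at least $1/2$. The $\chi^2$ divergence of either label law from their average is
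\[
\frac{(1-\eta-\beta)^2}{1-\eta+\beta}\le\frac{4(\alpha-\beta)^2}{\alpha+\beta}\le8\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (2)]
Given $r$, let $a$ be its most likely action. If $u\in\cU_p$ omits $a$, then every $q\in\cQ(u)$ has $q(a)\le\beta$ and $q(a')\ge\alpha$ for some other action $a'$. Lemma~\ref{lem:greedy} gives $\Gamma\ge\Lambda/4$, and the proof of Theorem~\ref{thm:boundary}(2) gives the first bound with this choice of action.

For unknown parameters, let $j_{\max}$ be the least positive integer with $4^{j_{\max}}\ge n$. Fix a most likely action $a_\pi(s)$ of each $\pi(s)$. Use candidates $(\pi,j,l)$ with $\pi\in\Pi$, $1\le j\le j_{\max}$, and $0\le l<2^j$. Give such a candidate initial weight $4^{-j}/N$, tolerance $4^{-j}/5$, and the set
\[
\bigl\{q:\ q(a_\pi(s))\ge(l+1)^24^{-j},\quad q(a)\le l^24^{-j}\text{ whenever }\pi(a\mid s)=0\bigr\}.
\]
This set is compact and convex, and it contains the point mass at $a_\pi(s)$. The initial weights sum to at most one. The learner plays the most likely action under each forecast and outputs the uniform mixture of its deployed policies.

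Let $j\ge1$ satisfy $\sqrt\Lambda/4<2^{-j}\le\sqrt\Lambda/2$. If $j>j_{\max}$, then $\Lambda<4/n$ and the claimed bound exceeds one. Otherwise, choose $l$ with
\[
\sqrt\beta\le l2^{-j}<(l+1)2^{-j}\le\sqrt\alpha.
\]
The set of candidate $(\pi^\star,j,l)$ contains $\cQ(\pi^\star(s))$ at every state. By Lemma~\ref{lem:greedy}, an unsupported action implies that the forecast is at distance at least $4^{-j}/4$ from this set, which exceeds the tolerance. Proposition~\ref{prop:forecast} and Lemma~\ref{lem:return} bound the expected regret by
\[
\frac{5\cdot4^j\log(4^jN)}{n}\le\frac{80\log(16N/\Lambda)}{n\Lambda}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:trajectory}}\label{app:trajectory}

Write $\langle x\rangle:=\min\{1,x\}$, and enumerate the class as $\Pi=\{\pi_i\}$. We use $1-e^{-x}\ge\langle x\rangle/2$ for $x\ge0$.

\subsection{Auxiliary lemmas}

The first lemma is a truncated form of the Hellinger chain inequality \citep{jayram2009,foster2024oe}. We include a proof.

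\begin{lemma}\label{lem:chain}
Let a policy $\pi$ use the history-dependent action distribution $u_h$ at step $h$, and put $e_h=D(u_h,\pi^\star(s_h))$. Then
\[
D(P^\pi,P^{\pi^\star})\le24\,\E^\pi\Bigl\langle\sum_he_h\Bigr\rangle.
\]
\end{lemma}

\begin{proof}
Write $P=P^\pi$, $P'=P^{\pi^\star}$, and $d=D(P,P')$. Let $W$ be the trajectory law of the policy that plays $\sqrt{u_h\pi^\star(s_h)}/(1-e_h)$, with an arbitrary choice when $e_h=1$. On every trajectory, $\sqrt{PP'}=W\prod_h(1-e_h)$. With $X=\min\{1/2,\sum_he_h\}$, this gives
\[
d=\E_W\Bigl[1-\prod_h(1-e_h)\Bigr]\le2\E_WX.
\]
Let $\tau$ be the first step at which $\sum_{h\le\tau}e_h\ge1/2$, or $H$ if there is none. The stopped history $\sigma=(s_1,a_1,\ldots,s_\tau)$ determines $X$. Since $\prod_{h<\tau}(1-e_h)\ge1/2$, we have $W(\sigma)\le2\sqrt{P(\sigma)P'(\sigma)}$. Cauchy--Schwarz, data processing, and $X^2\le X/2$ now yield
\[
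d\le4\E_PX+4\sum_\sigma X(\sigma)\sqrt{P(\sigma)}\,\bigl|\sqrt{P'(\sigma)}-\sqrt{P(\sigma)}\bigr|
\le4\E_PX+4\sqrt{d\,\E_PX}.
\]
Hence $d\le(2+2\sqrt2)^2\E_PX\le24\E_PX$.
\end{proof}

Given probability weights $w$ on $\Pi$, define a policy $\pi_w$ as follows. Candidate $i$ is \emph{active} at step $h$ if $\sum_{j<h}D(\pi_i(s_j),u_j)\le6$. The policy plays
\[
u_h\in\operatorname*{arg\,min}_{u\in\Delta(\cA)}\ \sum_{i\text{ active}}w_iD(\pi_i(s_h),u).
\]

\begin{lemma}[Aggregation along a trajectory]\label{lem:aggregate}
On every state sequence,
\[
\Bigl\langle\sum_hD(u_h,\pi^\star(s_h))\Bigr\rangle
\le144\sum_iw_i\Bigl\langle\sum_hD(\pi_i(s_h),\pi^\star(s_h))\Bigr\rangle.
\]
\end{lemma}

\begin{proof}
Put $e_h=D(u_h,\pi^\star(s_h))$, $e_{i,h}=D(\pi_i(s_h),\pi^\star(s_h))$, and $\ell_{i,h}=D(\pi_i(s_h),u_h)$. Let $\Phi=\sum_iw_i\langle\sum_he_{i,h}\rangle$. We may assume $\Phi<1/2$. Let $\tau$ be the first step at which $\sum_{h\le\tau}e_h\ge1$, or $H$ if there is none. Then $\sum_{h\le\tau}e_h\le2$.

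The candidates with $\sum_he_{i,h}<1$ have total weight at least $1/2$. By \eqref{eq:triangle}, each satisfies $\sum_{h\le\tau}\ell_{i,h}\le6$, so it is active through step $\tau$. For $h\le\tau$, inequality \eqref{eq:triangle} and the choice of $u_h$ give
\[
\frac{e_h}2\le\sum_{i\text{ active}}w_i(2\ell_{i,h}+2e_{i,h})\le4\sum_{i\text{ active}}w_ie_{i,h}.
\]
For any candidate, the sum of $\ell_{i,h}$ over its active steps is at most $7$. The sum of $e_{i,h}$ over its active steps up to $\tau$ is therefore at most $2\cdot7+2\cdot2=18$, and hence at most $18\langle\sum_he_{i,h}\rangle$. Summing the displayed inequality gives $\sum_{h\le\tau}e_h\le144\Phi$. The left side is at least $\langle\sum_he_h\rangle$.
\end{proof}

\begin{lemma}[Weight update]\label{lem:update}
There is a rule for updating probability weights $w^t$ on $\Pi$ after each episode such that, for any deployed policies,
\[
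\sum_{t=1}^n\E\sum_iw_i^t\Bigl\langle\sum_hG(\pi_i(s_h^t),\pi^\star(s_h^t))\Bigr\rangle\le4\log N.
\]
\end{lemma}

\begin{proof}
Start from uniform weights. Given an episode's trajectory, let $\mathcal K_i$ be the set of laws on $\cA^H$ whose $h$th conditional distribution always lies in $\cQ(\pi_i(s_h))$. These conditions are linear inequalities in the joint probabilities, so $\mathcal K_i$ is compact and convex. The true label law belongs to $\mathcal K_\star$.

Put $G_{i,h}=G(\pi_i(s_h),\pi^\star(s_h))$. For $Q\in\mathcal K_i$ and $Q'\in\mathcal K_\star$, summing out the labels from last to first gives $\sum_{\mathbf y}\sqrt{Q(\mathbf y)Q'(\mathbf y)}\le\prod_h(1-G_{i,h})$. Thus
\begin{equation}\label{eq:tensor}
D(\mathcal K_i,\mathcal K_\star)\ge\frac12\Bigl\langle\sum_hG_{i,h}\Bigr\rangle.
\end{equation}

Apply Lemma~\ref{lem:bets} on $\cY=\cA^H$ to the sets $\mathcal K_i$, with $v_i=w_i^t$ and $\gamma_i=-1$. Every candidate of positive weight then has $\lambda_i=1$. For the observed label sequence $\mathbf y$, set $w_i^{t+1}\propto w_i^tf_i(\mathbf y)$. By part~(3) of that lemma, the expert's weight remains positive almost surely. Conditionally on the past and the trajectory, parts~(2) and~(3) and Jensen's inequality give
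\[
\E\log\frac{w_\star^t}{w_\star^{t+1}}
\le\log\Bigl(1-\sum_iw_i^td_i\Bigr)+\log(1-d_\star)
\le-\sum_iw_i^t(d_i+d_\star).
\]
By \eqref{eq:triangle} and \eqref{eq:tensor}, $d_i+d_\star\ge\frac14\langle\sum_hG_{i,h}\rangle$. Sum over episodes, using $w_\star^1\ge1/N$ and $w_\star^{n+1}\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trajectory}}

\begin{proof}[Proof of the lower bound]
We use Assouad's method. Fix distinct $u,v\in\cU$, write $d=D(u,v)$ and $g=G(u,v)$, and set
\[
m=\lfloor\log_2N\rfloor,\qquad L=\min\{H,\lfloor1/d\rfloor\},\qquad\varepsilon=\min\Bigl\{1,\frac m{8nLg}\Bigr\}.
\]
An episode has context $j\in\{1,\ldots,m\}$ with probability $\varepsilon/m$ each, and a null context otherwise. A state consists of the context and the step. For $z\in\{0,1\}^m$, candidate $z$ plays $v$ during the first $L$ steps of each context $j$ with $z_j=1$. It plays $u$ everywhere else. Labels are drawn independently from a closest pair of distributions in $\cQ(u)$ and $\cQ(v)$.

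Actions affect neither contexts nor labels. If $z$ and $z'$ differ in one coordinate, their data laws have squared Hellinger distance at most $n\varepsilon Lg/m\le1/8$. Their total variation distance is therefore at most $1/2$.

Let $\widehat P_j$ be the law of the first $L$ actions of $\widehat\pi$ in context $j$. Since $Ld\le1$, inequality \eqref{eq:triangle} gives
\[
D(\widehat P_j,u^{\otimes L})+D(\widehat P_j,v^{\otimes L})\ge\tfrac12\bigl(1-(1-d)^L\bigr)\ge Ld/4.
\]
For two candidates that differ only at $j$, the expected errors in that context thus sum to at least $Ld/8$. The trajectory error is the average of the errors conditional on the context. Averaging over $z$ gives
\[
T_n(\cU)\ge\frac{\varepsilon Ld}{16}
=\frac1{16}\min\Bigl\{Ld,\frac{md}{8ng}\Bigr\}
\ge\frac1{256}\min\Bigl\{1,Hd,\frac{d\log N}{ng}\Bigr\},
\]
where we used $Ld\ge\min\{Hd,1/2\}$ and $m\ge\frac12\log N$. Take the supremum over $u$ and $v$.
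\end{proof}

\begin{proof}[Proof of the upper bound]
Put $B=n\Psi/\log N$. By the definition of $\Psi$, every pair in $\cU$ satisfies $D\le\Psi/H$ or $D\le BG$. We claim that any sequences $(u_h)$ and $(v_h)$ in $\cU$ satisfy
\begin{equation}\label{eq:compare}
\Bigl\langle\sum_{h=1}^HD(u_h,v_h)\Bigr\rangle\le\Psi+B\Bigl\langle\sum_{h=1}^HG(u_h,v_h)\Bigr\rangle.
\end{equation}
For $B\ge1$, this follows from $\langle Bx\rangle\le B\langle x\rangle$. For $B<1$, note that $G\le D$, by joint convexity applied with a common noise distribution. The alternative $D\le BG$ is then impossible for distinct distributions. Hence every pair satisfies $D\le\Psi/H$, and \eqref{eq:compare} holds again.

In episode $t$, deploy $\pi_{w^t}$ and update the weights by Lemma~\ref{lem:update}. Let $\widehat\pi$ be the uniform mixture of the deployed policies. Convexity, Lemmas~\ref{lem:chain} and~\ref{lem:aggregate}, inequality \eqref{eq:compare}, and Lemma~\ref{lem:update} give
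\[
\E D(P^{\widehat\pi},P^{\pi^\star})
\le24\cdot144\Bigl(\Psi+\frac{4B\log N}{n}\Bigr)=17280\,\Psi.
\]
The error is also at most one, which completes the proof.
\end{proof}

\end{document}
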